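# Approximating Volume-Preserving Transformations by Stationary Flows: In Dimension Three and Above, Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stationary divergence-free velocity fields are needed to approximate a smooth volume-preserving transformation of a box in $\mathbb R^n$, $n\ge3$, when the flows must stay inside the box. The answer is two. Every smooth volume-preserving diffeomorphism that is the identity near the boundary *equals* a composition of two such flows outside an arbitrarily small cube. With no boundary condition, every smooth diffeomorphism of the open box with unit Jacobian equals such a composition on any prescribed compact set. Both flows can be chosen so that all their trajectories are closed. One flow is not enough, even approximately. Consequently, on an explicit sequence of tessellations, compositions of two volume-preserving CPAB transformations approximate all these maps and, for $n=3$, every volume-preserving homeomorphism that fixes the boundary. The results are qualitative and do not cover the plane.

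## 1. Introduction

Integrating a stationary velocity field (SVF) is one of the cheapest ways to obtain an invertible transformation. It also turns volume preservation into a linear constraint on the field. Freifeld, Hauberg, Batmanghelich and Fisher [13] exploited both facts in their CPAB transformations, the time-one maps of continuous piecewise-affine (CPA) fields. Their space $M^{\partial,\mathrm{vp}}$ consists of transformations that preserve a box and the volume in it.

Stationarity has a price. Most transformations do not come from an SVF, and the CPAB spaces are not closed under composition, so in practice several of them are applied in succession [2]. How many are needed? One might expect the number to grow with the accuracy or with the complexity of the deformation, as the number of steps in a time discretization does. We show that in dimension at least three, two always suffice for approximation, even under both constraints.

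Throughout, $\Omega=(0,1)^n$, $|A|$ is the volume of $A$, and smooth means $C^\infty$. Let $\mathcal X$ be the space of smooth divergence-free fields with compact support in $\Omega$, and write $\exp(u)$ for the time-one map of $u$. Let $G$ be the group of smooth volume-preserving diffeomorphisms of $\Omega$ with compact support.

**Two flows.** Our main result (Theorem 1) is that for $n\ge3$ and every $T\in G$ there are $u,v\in\mathcal X$ with

$$T=\exp(v)\circ\exp(u)\quad\text{outside }Z, \tag{1}$$

where $Z$ is an arbitrarily small cube near the boundary. The uniform error is therefore at most the diameter of $Z$. Every trajectory of $u$ and of $v$ is periodic or constant, however chaotic $T$ may be.

**Remark 1.** Equation (1) is not a splitting formula. The fields $u$ and $v$ are not averages of a time-dependent field that generates $T$. We do not even assume that such a field exists.

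**What finite volume prevents.** There is a standard way to shorten products of flows. If a flow map $\tau$ moves the support of $T$ off itself, then $(T\tau T^{-1})\tau^{-1}$ is a product of two flow maps that agrees with $T$ on that support. Without the volume constraint, $\tau$ can squeeze the support into $Z$, and (1) follows. With the constraint, no set larger than half of the box can be moved off itself. In our setting the support of $T$ may fill all but an arbitrarily small part of $\Omega$.

**Emptying the box slowly.** Our flow $\tau$ removes only about $1/L$ of the volume per step, where $L$ is large. We design it so that, when $T$ is applied after every step, *every* point still leaves within $L$ steps. The Rokhlin lemma splits most of the volume into $L$ classes that $T$ almost preserves. Thin tubes lead through these classes in order. For $n\ge3$ the tubes can be placed so that $T$ never throws a point from one part of a tube to a much earlier part of any tube. The resulting bound on passage times makes $T\tau$ conjugate to $\tau$ away from a set of small volume.

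**Volume-preserving CPAB transformations.** The fields $u$ and $v$ can be replaced by exactly divergence-free CPA fields at the cost of a small error (Theorem 3). For approximation, refining the tessellation can thus replace every time step after the second. It cannot replace the second (Theorem 2).

## 2. Related Work

**Stationary fields.** SVFs are a standard representation in registration [5], including incompressible registration [12, 17]. CPAB transformations [13] are always bi-Lipschitz, though not always differentiable [1]; our statements about them concern uniform convergence. That single flows are rare goes back to Palis [23]. See [16] for recent obstructions to uniform approximation. Theorem 2 is the classical period-two obstruction, included to show that our count is optimal.

**Bounded products without a volume constraint.** Displacement arguments go back to Anderson [4] and Mather [18]. Burago, Ivanov and Polterovich [8] used them to bound conjugation-invariant norms on many diffeomorphism groups. Rouhvarzi and Kratsios [24] obtained universal approximation with a number of flows that depends only on the dimension. These arguments need room for a displaced copy of the support. The telescoping conjugacy in Lemma 4 and the infinite product in Corollary 2 come from this line of work.

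**The volume-preserving group.** For $n\ge3$, Thurston's simplicity theorem (see [6]) implies that each element of the identity component of $G$ is a finite product of flows, with no bound on their number. Controllability results such as [3] use time-dependent controls.

The closest earlier work is Fathi's [11]. For $n\ge3$ he splits a measure-preserving homeomorphism of a ball into factors supported in balls of smaller volume, and iterates this to prove simplicity. His method, combined with displacement, can be expected to give some bound for our problem, though we have not found one in the literature. Our construction uses no fragmentation and gives the optimal number. The use of a third dimension to let thin tubes pass each other also appears in Shnirelman's work on ideal fluids [25].

**The plane.** For $n=2$ the number of flows needed for an exact factorization is unbounded [7, 14]. The results of [10] show that Theorem 1, as stated, is false in the plane (§4).

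## 3. The Two-Flow Representation

All proofs are in the Supplemental Material that follows the references. In this section $n\ge3$, $T\in G$, and $K\subset\Omega$ is a closed box whose interior contains the support of $T$. Put $V=|K|$, and fix an integer $L\ge2$ and a number $0<\eta<V$.

Maps and volume forms on compact sets are understood to be defined, with their stated properties, on neighborhoods of those sets. Embeddings and diffeomorphisms are smooth and preserve orientation. A *block* is an embedded closed $n$-cube.

### 3.1. A Flow Adapted to a Transformation

We first divide most of $K$ into $L$ almost invariant classes.

**Lemma 1.** *There are pairwise disjoint sets $B_1,\dots,B_L\subset\operatorname{int}K$, each a finite union of disjoint closed cubes, such that each open set*
$$O_i=\operatorname{int}B_i\cap T(\operatorname{int}B_i)\cap T^{-1}(\operatorname{int}B_i)$$
*has volume greater than $(V-\eta)/L$.*

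Next we choose coordinates in which the classes sit at successive heights. Let $D=[0,1]^{n-1}$ and $\Pi=D\times[0,L+1]$, with coordinates $(y,z)$. Let $I_i=[i-\frac1{20},i+\frac1{20}]$ for $1\le i\le L$. Given disjoint closed cubes $D_1,\dots,D_N\subset\operatorname{int}D$ with union $Y$, put

$$Q=Y\times(I_1\cup\dots\cup I_L),\qquad \Sigma=Y\times[0,L+1].$$

We call the components of $Q$ *beads*. Each vertical line in $\Sigma$ passes through $L$ beads, and the other vertical lines pass through none.

**Lemma 2.** *There are such cubes $D_c$ and a diffeomorphism $\Psi:\Pi\to K$ for which, with $F=\Psi^{-1}T\Psi$:*

*(a) the Jacobian of $\Psi$ is constant on $Q$, and $|K\setminus\Psi(Q)|<\eta$;*

*(b) if $x\in\Sigma$ and $F(x)\in\Sigma$, then $|z(F(x))-z(x)|<\frac14$.*

This is the only step of the construction that needs $n\ge3$.

We now let material move up the vertical lines, at a speed for which crossing a bead takes less than one unit of time. Let $s$ denote travel time, and put $\tau(y,s)=(y,s+1)$.

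**Lemma 3.** *There are smooth positive functions $a,H$ on $D$ with*
$$H<L,\qquad \int_D a\,dy<\frac VL+\eta,$$
*and a diffeomorphism of $K$ onto $\{0\le s\le H(y)\}\subset D\times\mathbb R$ that carries volume to $\omega=a(y)\,dy\,ds$, with the following property. Identify $K$ with its image and extend $T$ by the identity to $D\times\mathbb R$. Then no orbit of $g=T\tau$ has $L+1$ consecutive points in $K$.*

**Remark 2.** The volume that enters $\{s\ge0\}$ per step is $\int a$, so an orbit has on average $V/\int a$ points in $K$. For small $\eta$ this is almost $L$. Lemma 3 thus says that the longest passage is barely longer than the average one. This is why so little spare volume is needed.

### 3.2. From Passage Times to Two Flows

**Lemma 4.** *In the setting of Lemma 3 there is an $\omega$-preserving diffeomorphism $k$, with compact support in $\operatorname{int}D\times(0,L+2)$, such that*
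$$T=k^{-1}\tau k\,\tau^{-1}\quad\text{outside}\quad R=\{H(y)+1\le s\le L+3\}.$$

It remains to close the cylinder into a ring and fit it into $\Omega$.

**Lemma 5.** *Let $C$ be a block or a solid torus $D\times S^1$, with a volume form. Let $C_0\subset C$ be a finite, possibly empty, union of disjoint blocks. Let $W\subset\mathbb R^n$ be a bounded connected open set whose volume exceeds that of $C$. Then every volume-preserving embedding $C_0\to W$ extends to a volume-preserving embedding $C\to W$.*

**Theorem 1.** *Let $n\ge3$, let $T\in G$ be supported in the interior of a closed box $K\subset\Omega$, and let $Z\subset\Omega\setminus K$ be any open cube. There are $u,v\in\mathcal X$ such that:*

*(i) $\exp(v)\circ\exp(u)=T$ outside a compact subset of $Z$;*

*(ii) every trajectory of $u$ and of $v$ is periodic or constant;*

*(iii) $v$ is the pull-back of $-u$ by an element of $G$.*

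*In particular, $\sup_\Omega|\exp(v)\circ\exp(u)-T|\le\operatorname{diam}Z$.*

If the region of interest has any margin around it, the representation is exact there and the target needs no boundary condition.

**Corollary 1.** *Let $n\ge3$, let $K'\subset\Omega$ be a closed box, and let $T$ be a smooth embedding of a neighborhood of $K'$ into $\Omega$ with unit Jacobian. Then $T=\exp(v)\circ\exp(u)$ on $K'$, for some $u,v\in\mathcal X$ satisfying (ii) and (iii).*

The number two cannot be lowered, even if the constraints on the field are dropped.

**Theorem 2.** *There are $T\in G$, a compact set $K'\subset\Omega$ and $\varepsilon>0$ such that $\sup_{K'}|\exp(u)-T|\ge\varepsilon$ for every Lipschitz field $u$ on $\mathbb R^n$.*

## 4. Applications and Results

**Expressiveness of CPAB transformations.** For a tessellation $\mathcal P$ of $\overline\Omega$, let $M^{\partial,\mathrm{vp}}_{\mathcal P}$ be the set of time-one maps of CPA fields that are tangent to $\partial\Omega$ and have zero divergence in every cell [13]. Such fields can be scarce on a general mesh, so we specify the tessellations. Let

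$$\Xi=\{e_1,\dots,e_n,\ (1,1,\dots,1),\ (1,2,\dots,n)\}.$$

The hyperplanes spanned by $n-1$ members of $\Xi$, together with their integer translates, cut $\mathbb R^n$ into convex polytopes. Scale this subdivision by $1/m$, and let $\mathcal P_m$ be any triangulation of $\overline\Omega$ that refines it.

**Theorem 3.** *Let $n\ge3$. In each of the following cases there are $A_m,A'_m\in M^{\partial,\mathrm{vp}}_{\mathcal P_m}$ with $A'_m\circ A_m\to T$:*

*(i) $T\in G$, with uniform convergence on $\overline\Omega$;*

*(ii) $T$ is as in Corollary 1, with uniform convergence on $K'$;*

*(iii) $n=3$ and $T$ is a volume-preserving homeomorphism of $\overline\Omega$ that fixes $\partial\Omega$ pointwise, with uniform convergence on $\overline\Omega$.*

By Theorem 2, each statement fails for single CPAB transformations, on any tessellations. We make no claim about the five-tetrahedra grids used in existing implementations.

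**Gaussian-preserving transformations.** Applying the normal distribution function to each coordinate carries the standard Gaussian measure on $\mathbb R^n$ to volume on $\Omega$. So Corollary 1 also applies, for $n\ge3$, to smooth orientation-preserving diffeomorphisms of $\mathbb R^n$ that preserve this measure. On any compact set, each of them equals a composition of two stationary flows that preserve it too.

**Equality on the whole box.** The exceptional cube can be removed if we use four fields and allow them to be singular at one boundary point.

**Corollary 2.** *For $n\ge3$, every $T\in G$ is exactly a composition of four time-one maps of complete smooth divergence-free fields on $\Omega$. Their supports approach $\partial\Omega$ at only one point, and their flows extend continuously to $\partial\Omega$ as the identity.*

**Failure in the plane.** By (iii), Theorem 1 writes $T$ as a commutator times a map supported in $Z$. For $n=2$, Entov, Polterovich and Py [10] give a nonzero homogeneous quasimorphism $\mu:G\to\mathbb R$ that vanishes on all maps supported in discs of sufficiently small area. Such a $\mu$ is bounded on products of this form when $Z$ is small. Since $\mu(T^j)=j\mu(T)$, it is unbounded on $G$. Hence Theorem 1 is false for $n=2$. This argument says nothing about planar flows that are not related by (iii).

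## 5. Conclusion

In dimension at least three, two stationary incompressible flows reproduce any compactly supported smooth incompressible deformation of a box, apart from an arbitrarily small cube. Two volume-preserving CPAB transformations approximate it uniformly. In both statements the number two is optimal.

We have not bounded the Lipschitz constants of the fields, or the tessellation size needed for a given accuracy. We have also not decided whether a bounded number of fields in $\mathcal X$ gives equality on all of $\Omega$ for every $T$ in the identity component of $G$.

## Supplemental Material: Proofs

We use three classical facts. In the first two, $W$ is a connected oriented manifold without boundary, of dimension $n\ge2$.

- **Disc theorem** (Cerf, Palais [22]). Any two embeddings of a finite disjoint union of blocks into $W$ differ, near the blocks, by a compactly supported diffeomorphism of $W$. In particular, removing finitely many disjoint blocks leaves $W$ connected.
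- **Moser's theorem** [19]. If two volume forms on $W$ differ by a compactly supported form of integral zero, then a compactly supported diffeomorphism pulls one back to the other.
- **Rokhlin's lemma** (see [15]). Let $T$ be an aperiodic measure-preserving automorphism of a standard finite measure space. For every $r\ge1$ and $\varepsilon>0$ there is a measurable set $A$ such that $A,TA,\dots,T^{r-1}A$ are disjoint and cover all but measure $\varepsilon$.

### A. Proof of Lemma 1

Let $\varepsilon=\eta/(5L)$. We first color $K$ with $L$ colors.

On the set of points of least period $p$, choose a Borel set that meets each orbit once. Cut it into $L$ parts of equal volume, and color whole orbits accordingly. Do this for every $p\ge1$.

On the aperiodic set take a Rokhlin tower. Cut its base into $L$ parts of equal volume, and color the columns above them accordingly. Cut the remainder outside the tower into $L$ equal parts as well.

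The color classes $E_i$ have volume $V/L$. The colors of $x$ and $Tx$ can differ only if $x$ lies in the top floor or in the remainder. We choose the tower so that these have total volume less than $\varepsilon$. Then $|E_i\setminus T^{\pm1}E_i|<\varepsilon$.

Choose compact subsets of the sets $E_i\cap\operatorname{int}K$ of almost full volume. Surround them by disjoint open subsets of $\operatorname{int}K$, and almost fill these with finitely many disjoint closed cubes. This gives sets $B_i$ with $|E_i\setminus\operatorname{int}B_i|<\varepsilon$. Since $T$ preserves volume,
$$|E_i\setminus T^{\pm1}(\operatorname{int}B_i)|<2\varepsilon .$$
Hence $|O_i|>V/L-5\varepsilon=(V-\eta)/L$. ∎

### B. Proof of Lemma 2

*Step 1: placing the beads.* Consider the open slabs
$$S_i=\operatorname{int}D\times(i-\tfrac1{10},\,i+\tfrac1{10}).$$
Start with an affine diffeomorphism $\Pi\to K$, and apply the disc theorem to the cubes of Lemma 1. This gives a diffeomorphism $\Psi_0:\Pi\to K$ with $B_i\subset\Psi_0(S_i)$ for all $i$.

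Using a fine grid, choose $N$ disjoint closed cubes in each $O_i$ whose total volume exceeds $(V-\eta)/L$. We can take the same $N$ and the same cube size for all $i$. Choose disjoint congruent closed cubes $D_1,\dots,D_N\subset\operatorname{int}D$, with centers $y_1,\dots,y_N$.

Apply the disc theorem inside each slab. This changes $\Psi_0$ into a diffeomorphism $\Psi_1$, with $\Psi_1(S_i)=\Psi_0(S_i)$, that maps $D_c\times I_i$ affinely onto the $c$-th cube in $O_i$. Thus $\Psi_1$ satisfies (a). The later steps do not change it on $Q$.

Let $F_1=\Psi_1^{-1}T\Psi_1$, and define the compact set
$$E=\{x\in\Pi:\ |z(F_1x)-z(x)|\ge\tfrac15\}.$$
If $x\in Y\times I_i$, then $x$, $F_1x$ and $F_1^{-1}x$ all lie in $S_i$, by the definition of $O_i$. Also, $F_1$ is the identity near $\partial\Pi$. Therefore
$$E\cup F_1(E)\subset\operatorname{int}\Pi\setminus Q. \tag{2}$$

*Step 2: general position.* Let $\Gamma=\{y_1,\dots,y_N\}\times[0,L+1]$. On $E$ we have $x\ne F_1x$. By (2) and compactness, there are smooth fields $X_1,\dots,X_r$, with compact support in $\operatorname{int}\Pi\setminus Q$, such that the vectors
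$$\big(X_j(x),X_j(F_1x)\big),\qquad 1\le j\le r,$$
span $\mathbb R^{2n}$ for every $x$ in an open neighborhood $E^\circ$ of $E$.

For $b\in\mathbb R^r$ put $\theta_b=\mathrm{id}+\sum_j b_jX_j$. The map
$$\mathbb R^r\times E^\circ\to\mathbb R^{2(n-1)},\qquad (b,x)\mapsto\big(y(\theta_bx),\,y(\theta_bF_1x)\big)$$
is a submersion. The preimage of the finite set $\{(y_c,y_{c'})\}$ is therefore empty or a manifold of dimension
$$r+n-2(n-1)=r-(n-2)<r .$$
Here we use $n\ge3$. The projection of this preimage to $\mathbb R^r$ is a null set.

Choose $b$ outside this null set, so small that $\theta=\theta_b$ is a diffeomorphism of $\Pi$ that moves points by less than $\frac1{40}$. Then no $x\in E$ has both $\theta x$ and $\theta F_1x$ in $\Gamma$. Moreover, $\theta$ is the identity near $Q\cup\partial\Pi$.

Put $F_2=\theta F_1\theta^{-1}$ and $A=\Gamma\cup Q\cup\partial\Pi$. Suppose that $x$ and $F_2x$ both lie in $A$. If either lies in $Q\cup\partial\Pi$, then $\theta^{-1}x\notin E$ by (2). If both lie in $\Gamma$, then $\theta^{-1}x\notin E$ by the choice of $b$. In both cases
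$$|z(F_2x)-z(x)|<\tfrac15+\tfrac2{40}=\tfrac14 .$$
So the compact set $\{(x,F_2x):|z(F_2x)-z(x)|\ge\frac14\}$ misses $A\times A$. Hence $A$ has a neighborhood $\mathcal N$ in $\Pi$ such that
$$x\in\mathcal N,\ F_2x\in\mathcal N\quad\Longrightarrow\quad |z(F_2x)-z(x)|<\tfrac14. \tag{3}$$

*Step 3: thinning the tubes.* Let $J_0=\{0,L+1\}\cup I_1\cup\dots\cup I_L$. Since $Y\times J_0\subset A$, there is a neighborhood $J$ of $J_0$ in $[0,L+1]$ with $Y\times J\subset\mathcal N$.

Choose a smooth function $\psi(z)\ge0$ that vanishes near $J_0$ and equals $1$ outside $J$. Choose a smooth field $\xi(y)$, with compact support in $\operatorname{int}D$, that equals $y_c-y$ on each $D_c$. Let $\sigma$ be the time-$t$ map of the horizontal field $\psi(z)\xi(y)$, where $t>0$.

The map $\sigma$ preserves $z$, fixes $Q$ pointwise, and sends $Y\times J$ into itself. It sends the rest of $\Sigma$ to within distance $O(e^{-t})$ of $\Gamma$. For large $t$, therefore, $\sigma(\Sigma)\subset\mathcal N$.

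Set $\Psi=\Psi_1\theta^{-1}\sigma$, so that $F=\sigma^{-1}F_2\sigma$. If $x$ and $Fx$ lie in $\Sigma$, then $\sigma x$ and $F_2\sigma x$ lie in $\mathcal N$. Since $\sigma$ preserves $z$, (3) gives (b). ∎

### C. Proof of Lemma 3

Let $\rho(y,z)$ be the Jacobian of $\Psi$. Call $\int\rho\,dz$ the *mass* of a vertical segment. By (a), every vertical crossing of a bead has the same mass $q$.

Let $w(y)$ be the mass of the part of the line over $y$ that lies outside $Q$. Then $Lq|Y|=|\Psi(Q)|\le V$ and $\int_Dw<\eta$. The function $q\mathbf 1_Y+w$ is bounded and is continuous off $\partial Y$, so it is Riemann integrable. It therefore has a smooth majorant $a$ with
$$a>q\mathbf 1_Y+w\quad\text{on }D,\qquad \int_Da<\frac VL+\eta. \tag{4}$$

Define
$$s(y,z)=\frac1{a(y)}\int_0^z\rho(y,z')\,dz',\qquad H(y)=s(y,L+1).$$
Then $\rho\,dy\,dz=a\,dy\,ds$. By (4), $H<1$ off $Y$, and $H=(Lq+w)/a<L$ on $Y$. Inequality (4) also gives:

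(∗) A vertical segment in $K$ that meets at most one bead in positive length has $s$-length less than $1$.

Suppose that $x_0,\dots,x_L\in K$ and $x_{j+1}=T\tau x_j$. Since $T$ preserves $K$, we have $\tau x_j\in K$ for $j<L$. So the line through $x_j$ has $H\ge1$, and both $x_j$ and $\tau x_j$ lie in $\Sigma$ for $j<L$.

We claim that $x_j$ lies above the first $j$ beads of its line, for $0\le j\le L-1$. This is vacuous for $j=0$. Assume it for some $j\le L-2$. By (∗), $\tau x_j$ lies above the bottom of bead $j+2$:
$$z(\tau x_j)>j+2-\tfrac1{20}.$$
Both $\tau x_j$ and its image $x_{j+1}$ under $T$ lie in $\Sigma$. Lemma 2(b) then gives
$$z(x_{j+1})>j+2-\tfrac1{20}-\tfrac14>j+1+\tfrac1{20},$$
which proves the claim.

The segment from $x_{L-1}$ to the top of $K$ thus meets at most one bead. By (∗), $\tau x_{L-1}\notin K$. This is a contradiction. ∎

### D. Proof of Lemma 4

In $D\times\mathbb R$ let
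$$U_-=\{s<0\},\qquad U_0=\{s\le H(y)\},\qquad U_1=\{s\le H(y)+1\}.$$
The map $T$ preserves each of these sets. So $g^{-1}=\tau^{-1}T^{-1}$ maps $U_1$ onto $U_0$, and maps each of $U_0$ and $U_-$ into itself.

Put $\ell=L+1$. For $x\in U_1$, the points $g^{-1}x,\dots,g^{-\ell}x$ lie in $U_0=U_-\cup K$. By Lemma 3 they do not all lie in $K$. Hence
$$g^{-\ell}(U_1)\subset U_-. \tag{5}$$

Define
$$k_0=\tau^\ell g^{-\ell}=(\tau^{\ell-1}T^{-1}\tau^{1-\ell})\cdots(\tau T^{-1}\tau^{-1})\,T^{-1}.$$
This map preserves $\omega$ and has compact support in $\operatorname{int}D\times(0,\infty)$.

Let $x\in U_0$ and $p=g^{-\ell}x$. By (5), $gp=g^{-\ell}(gx)$ lies in $U_-$, where $T$ is the identity. So $gp=\tau p$, and therefore
$$k_0\,g=\tau\,k_0\quad\text{on }U_0. \tag{6}$$

The support of $k_0$ may extend too high, so we shorten it. By (5) and $H<L$, both $U_1$ and $k_0(U_1)$ lie in the open set $\{s<L+1\}$. Let $\lambda:\mathbb R\to(-\infty,L+2)$ be a diffeomorphism that is the identity on $(-\infty,L+1]$, and let it act on the coordinate $s$.

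Extend $k_1=\lambda k_0\lambda^{-1}$ by the identity. It has compact support in $\operatorname{int}D\times(0,L+2)$ and agrees with $k_0$ near $U_1$. Thus $k_1^*\omega-\omega$ has integral zero, and has compact support in the connected open set
$$\{y\in\operatorname{int}D,\ \ H(y)+1<s<L+2\}.$$
By Moser's theorem, we can precompose $k_1$ with a diffeomorphism supported in this set to obtain an $\omega$-preserving map $k$. It still equals $k_0$ on $U_1$.

For $x\in U_0$, both $x$ and $gx$ lie in $U_1$. So (6) holds with $k$ in place of $k_0$, which says that $T=k^{-1}\tau k\tau^{-1}$ on $U_1$. For $s>L+3$ both sides are the identity. ∎

### E. Proof of Lemma 5

Let $e:C_0\to W$ be the given embedding. The set $C$ embeds in $\mathbb R^n$, and hence, after shrinking, in $W$. By the disc theorem there is an embedding $\tilde e:C\to W$ that agrees with $e$ near $C_0$.

Since $C$ has less volume than $W$, we can choose a volume form $\omega'$ on $W$ such that:

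- near $\tilde e(C)$, it is the push-forward of the form on $C$;
- outside a compact set, it is the standard form $dx$;
- its total volume is $|W|$.

The difference $\omega'-dx$ has integral zero, and has compact support in the connected set $W\setminus e(C_0)$. Moser's theorem gives a diffeomorphism $\beta$ supported there with $\beta^*dx=\omega'$. Then $\beta\circ\tilde e$ is the required embedding. ∎

### F. Proofs of Theorem 1 and Corollary 1

Choose $L$ large and then $\eta$ small, so that
$$(L+4)\Big(\frac VL+\eta\Big)<V+|Z| .$$
Apply Lemmas 3 and 4. The solid torus
$$C=D\times\big(\mathbb R/(L+4)\mathbb Z\big),$$
with the form $\omega$, has volume less than $V+|Z|\le|\Omega|$. It contains $K$ and $R$ as disjoint blocks, so $R$ has volume less than $|Z|$. The identity in Lemma 4 holds on $C$ as well, because $T$, $k$ and $\tau k\tau^{-1}$ are all supported in $\{0<s<L+3\}$.

By Lemma 5, there is a volume-preserving embedding of $R$ in $Z$. On $K\subset C$ take the map back to the original box $K\subset\Omega$. A second use of Lemma 5 extends these two maps to a volume-preserving embedding $\iota:C\to\Omega$. It carries the copy of $T$ on $C$ to the original $T$.

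Let $\chi(y)$ be a smooth function, with compact support in $\operatorname{int}D$, that equals $1$ on the projection of the support of $k$. The field $\chi(y)\partial_s$ preserves $\omega$, and its trajectories are periodic or constant. Its time-one map equals $\tau$ on the support of $k$, so it conjugates $k$ to $\tau k\tau^{-1}$.

Extending by the identity and by zero, respectively, put
$$h=\iota k\iota^{-1}\in G,\qquad u=-\iota_*(\chi\,\partial_s)\in\mathcal X,$$
and let $v=h^*(-u)$. Then (ii) and (iii) hold. By Lemma 4,
$$\exp(v)\circ\exp(u)=h^{-1}\exp(-u)\,h\,\exp(u)=T\quad\text{outside }\iota(R)\subset Z .$$
This is (i). Both sides are bijections that agree off $Z$, and $T$ is the identity on $Z$. So both map $Z$ to itself, which gives the uniform bound. ∎

For Corollary 1, the disc theorem gives a compactly supported diffeomorphism of $\Omega$ that equals $T$ near $K'$. Moser's theorem in $\Omega\setminus K'$ makes it volume preserving. Apply Theorem 1 to this map, with a box $K$ whose interior contains both $K'$ and its support. ∎

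### G. Proof of Theorem 2

Take distinct points $p,p'\in\Omega$ and let $\Lambda=\operatorname{diag}(2,\dots,2,2^{1-n})$. The disc theorem and Moser's theorem give $T\in G$ with
$$T(p+x)=p'+x,\qquad T(p'+x)=p+\Lambda x$$
for small $x$. Let $B$ be a small closed ball about $p$, so that $T(B)\cap B=\emptyset$. On $B$ we have $T^2(x)-x=(\Lambda-I)(x-p)$. This map has no zero on $\partial B$ and has degree $\pm1$.

Let $K'$ be a compact neighborhood of $B\cup T(B)$, and suppose that $S=\exp(u)$ is close enough to $T$ on $K'$. Then $S(B)\cap B=\emptyset$, and $S^2$ has a fixed point $x_0\in B$ but none on $\partial B$.

The flow of $u$ commutes with $S^2$, so the whole trajectory of $x_0$ consists of fixed points of $S^2$. This trajectory reaches $S(x_0)\notin B$ and hence crosses $\partial B$. This is a contradiction. ∎

### H. Proof of Theorem 3

Any $n$ members of $\Xi$ are linearly independent. The box spline $b_\Xi$ is therefore a compactly supported $C^1$ function that is quadratic on each polytope of the unscaled subdivision of §4. Its derivatives are
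$$\partial_j b_\Xi=b_{\Xi\setminus e_j}-b_{\Xi\setminus e_j}(\cdot-e_j),$$
and the integer translates of $b_{\Xi\setminus e_j}$ form a nonnegative partition of unity [9, Ch. I].

For a smooth function $\psi$ with compact support in $\Omega$, put
$$\psi^m(x)=\sum_{\alpha\in\mathbb Z^n}\psi(\alpha/m)\,b_\Xi(mx-\alpha).$$
Then
$$\partial_j\psi^m(x)=\sum_\alpha m\Big[\psi\Big(\frac\alpha m\Big)-\psi\Big(\frac{\alpha-e_j}m\Big)\Big]\,b_{\Xi\setminus e_j}(mx-\alpha),$$
which tends uniformly to $\partial_j\psi$.

Let $u\in\mathcal X$. Since $H^{n-1}_c(\Omega)=0$, we can write $u_i=\sum_j\partial_j\psi_{ij}$ with smooth compactly supported functions $\psi_{ij}=-\psi_{ji}$. Define
$$u^m_i=\sum_j\partial_j\psi_{ij}^m .$$
The field $u^m$ is CPA on $\mathcal P_m$. By antisymmetry its divergence vanishes in every cell. For large $m$ it vanishes near $\partial\Omega$, so $\exp(u^m)\in M^{\partial,\mathrm{vp}}_{\mathcal P_m}$. Grönwall's inequality gives
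$$\sup|\exp(u^m)-\exp(u)|\le e^{\operatorname{Lip}(u)}\sup|u^m-u|\to0 .$$

Hence $\exp(v^m)\circ\exp(u^m)\to\exp(v)\circ\exp(u)$ uniformly, for all $u,v\in\mathcal X$. Part (ii) now follows from Corollary 1. Part (i) follows from Theorem 1 and a diagonal argument in which $Z$ shrinks.

For (iii), conjugate $T$ by a contraction of $\overline\Omega$ about its center, with ratio close to $1$, and extend by the identity. This gives compactly supported volume-preserving homeomorphisms that converge uniformly to $T$. For $n=3$, a compactly supported homeomorphism is a uniform limit of compactly supported diffeomorphisms [21]. If it preserves volume, these can be chosen to preserve volume too [20]. So (iii) follows from (i). ∎

### I. Proof of Corollary 2

Choose a closed box $K_0\subset\Omega$ whose interior contains the support of $T$. Choose open boxes $\Omega_1,\Omega_2,\dots$ with closures in $\Omega$, and closed cubes $K_1,K_2,\dots$, such that:

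- the $K_j$, $j\ge0$, are pairwise disjoint, and $K_{j-1}\cup K_j\subset\Omega_j$;
- $\Omega_i\cap\Omega_j=\emptyset$ when $|i-j|\ge2$;
- the $\Omega_j$ shrink to a point of $\partial\Omega$.

Put $T_0=T$. Given $T_{j-1}\in G$ supported in $\operatorname{int}K_{j-1}$, apply Theorem 1 inside the box $\Omega_j$, with an exceptional set contained in $\operatorname{int}K_j$. This gives fields $u_j,v_j$ supported in $\Omega_j$, and a map $T_j\in G$ supported in $\operatorname{int}K_j$, with
$$\exp(v_j)\exp(u_j)=T_{j-1}T_j^{-1}.$$

Let $u_{\rm odd},v_{\rm odd},u_{\rm even},v_{\rm even}$ be the sums of these fields over odd and over even $j$. Each sum is locally finite in $\Omega$, and its terms have disjoint compact supports. So each is smooth, complete and divergence free. Since the $\Omega_j$ shrink to a point, the flows extend continuously to $\partial\Omega$ as the identity.

The maps $T_j$ have disjoint supports. Therefore
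$$\exp(v_{\rm odd})\exp(u_{\rm odd})\exp(v_{\rm even})\exp(u_{\rm even})=(T_0T_1^{-1}T_2T_3^{-1}\cdots)(T_1T_2^{-1}T_3\cdots)=T .\qquad∎$$
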